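# The Optimal Size of Zero-Shot Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Zero-shot Reinforcement Learning (RL) aims to compress an environment, before the task is known, into a representation from which a near-optimal policy for any task can be read off. *Successor features* pursue this goal for linear rewards, and *robust successor features* extend them to linear mixtures of transition kernels. Their guarantees leave open how large a representation must be in order to solve every task. We determine this size. For $d$ reward features, $k$ base kernels, effective horizon $H$ and normalized accuracy $\varepsilon$, let
$$N=\varepsilon^{-(d-1)/2}\,(H/\varepsilon)^{(k-1)/2}.$$
For fixed $d$ and $k$, we construct a representation with $\tilde O(N)$ bits per state that is $\varepsilon$-optimal on all tasks without any search. Conversely, for $\log^2(1/\varepsilon)\le H\le \mathrm{poly}(1/\varepsilon)$, *every* representation needs $N^{1-o(1)}$ bits per state. This holds even if the agent also has a polynomial-size shared model and makes polynomially many simulator calls before each action. At a constant accuracy, the representation, the shared model or the search must be exponential in $d$. The lower bounds are unconditional.

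## 1 Introduction

An RL agent that has mastered one task usually has to learn or plan again when its reward or its dynamics change. Zero-shot RL (Touati et al., 2023) seeks to pay this cost once, by computing a compact representation that serves all later tasks. Two lines of research divide the work differently between training time and test time.

In *representation-based transfer*, the work is done in advance. Successor features (SFs) (Dayan, 1993; Barreto et al., 2017) evaluate a library of policies under any linear reward, and generalized policy improvement (GPI) combines these policies. Universal SFs (Borsa et al., 2019), forward-backward representations (Touati and Ollivier, 2021) and successor feature sets (Brantley et al., 2021) enlarge what is stored. Nikulski et al. (2026) let the transition kernel vary as well, and bound the loss of GPI by the distance between the new task and the library.

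In *search-based transfer*, the agent consults a model once the task is known. Sparse sampling (Kearns et al., 2002) needs no representation, but its cost is exponential in the horizon. Hybrid methods such as $h$-GPI (Alegre et al., 2023) run a short search and use SFs at its leaves.

These results do not say how much must be stored. Covering the task space with a library is expensive, but a better architecture, or a moderate amount of search, might avoid that cost. To our knowledge, no previous lower bound for zero-shot transfer applies to arbitrary representations combined with search.

We answer this question for linear rewards and linear mixtures of kernels. Our contributions are:

- **Sparse successor features**, a representation with $\tilde O(N)$ bits per state that is $\varepsilon$-optimal for every reward and every kernel (Thm. 1). A covering argument based on the guarantee of Nikulski et al. (2026) uses on the order of $N^2H^{k-1}$ reference tasks.
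- A **matching lower bound for all representations**, which survives any polynomial amount of search (Thm. 2, Cor. 1). Such search does not change the exponent of the optimal size.
- An **impossibility result in high dimension** (Cor. 2). No method with polynomial storage and polynomial search is near-optimal on all linear rewards, even with fixed dynamics and two actions.

**Structure.** Section 2 defines the model. Sections 3 and 4 state the upper and lower bounds and explain their proofs, and Section 5 discusses their scope. Full proofs are in Appendix A and further related work is in Appendix B.

**Notation.** We write $\Delta_k$ for the probability simplex in $\mathbb R^k$, $\|\cdot\|$ for the Euclidean or spectral norm, and $x_+=\max(x,0)$. Logarithms, entropy $\mathrm{Ent}$ and mutual information $I$ are in base 2. We use Pinsker's inequality in the form $\mathrm{TV}\le\sqrt{\mathrm{KL}}$.

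## 2 Preliminaries

### 2.1 Markov Decision Processes (MDPs)

An *environment* consists of states $\mathcal S=\{1,\dots,|\mathcal S|\}$, a finite action set $\mathcal A$, reward features $\phi(s,a,s')\in\mathbb R^d$ with $\|\phi\|\le1$, and transition kernels $\varphi=(\varphi_1,\dots,\varphi_k)$. A *task* is a pair $\theta=(\mathbf w,\mathbf p)$ with $\|\mathbf w\|\le 1$ and $\mathbf p\in\Delta_k$. It defines the MDP with reward $\phi^\top\mathbf w$ and kernel
$$P_{\mathbf p}(s'|s,a)=\varphi(s,a,s')^\top\mathbf p .$$
This is the model of Nikulski et al. (2026) when every point of the simplex is an admissible weight.

Fix a discount $\gamma\in[0,1)$ and let $H=1/(1-\gamma)$. Values are normalized:
$$V^\pi_\theta(s)=(1-\gamma)\,\mathbb E^\pi_{\mathbf p}\Big[\sum_{t\ge0}\gamma^t\phi(S_t,A_t,S_{t+1})^\top\mathbf w\;\Big|\;S_0=s\Big].$$
We use the same formula when $\|\mathbf w\|>1$. The optimal value $V^*_\theta$ is attained at all states by a deterministic stationary policy $\pi_\theta$.

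### 2.2 Successor Features (SFs)

The value factors as $V^\pi_\theta(s)=\psi^\pi_{\mathbf p}(s)^\top\mathbf w$, where $\psi^\pi_{\mathbf p}(s)\in\mathbb R^d$ are the SFs of $\pi$. In our normalization, Theorem 1 of Nikulski et al. (2026) certifies a loss of $\varepsilon$ under two conditions. Some reference task must have reward weights within $O(\varepsilon)$ of $\mathbf w$, and all reference tasks in use must have dynamics weights within $O(\varepsilon/H^2)$ of $\mathbf p$. Only the direction of $\mathbf w$ matters, so a grid meeting these conditions has on the order of $\varepsilon^{-(d-1)}(H^2/\varepsilon)^{k-1}=N^2H^{k-1}$ tasks.

### 2.3 Zero-Shot Schemes

We measure a representation in bits, so that the results do not depend on an architecture.

**Definition 1.** Fix $d,k,\gamma$ and $\mathcal A$. A *$(B,G,T)$-scheme* for a class of environments has two parts.

- The *encoder* is an arbitrary map from an environment to a *label* $\rho(s)\in\{0,1\}^B$ for each state and a *shared string* $\sigma\in\{0,1\}^G$.
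- The *decoder* is a randomized algorithm, the same for all environments. It receives the task, $\sigma$, and each visited state with its label, and it may remember its whole history. Before each action it may make $T$ simulator calls. A call specifies a state $s$ seen so far, an action $a$ and weights $\mathbf q\in\Delta_k$. It returns $s'\sim P_{\mathbf q}(\cdot|s,a)$ together with $\phi(s,a,s')$, $\varphi(s,a,s')$ and $\rho(s')$.

The scheme is *$\varepsilon$-optimal* if its value is at least $V^*_\theta(s)-\varepsilon$ for every environment in the class, every task $\theta$ and every initial state $s$.

Neither part has a computational limit. A table of SFs is a label, and the weights of a universal approximator or a world model are a shared string. Lookahead and test-time fine-tuning use simulator calls. Zero-shot transfer in the strict sense is the case $T=0$.

## 3 Sparse Successor Features

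Our construction has two ingredients. The first is a choice of coordinates. As a function of $\sqrt{H p_1},\dots,\sqrt{Hp_k}$, the value of any policy is analytic on a scale that does not depend on $H$ (Lem. 1). The task space therefore splits into $O(H^{(k-1)/2})$ *charts*. On each chart, a few Taylor coefficients describe a policy's value over the whole trajectory.

The second ingredient is pruning. A uniform grid of policies must be fine enough to resolve the kinks of $\theta\mapsto V^*_\theta(s)$, although at a given state most of these policies are nearly redundant. Discarding nearly redundant policies state by state is costly, because the agent may lose a little at each of $H$ steps.

We instead divide each chart into small *cells* and place a hierarchy of increasingly fine libraries in each cell. Every library entry pays a fixed *handicap* that grows with its level. Since the handicaps do not depend on the state, they are paid only once along a trajectory (Lem. 4). They also make most entries *exactly* redundant at any given state (Lem. 3).

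> **Algorithm 1: Sparse successor features**
>
> *Encoder, at state $s$.* In each cell, keep the entries $z$ that maximize $V^{\pi_z}_\theta(s)-\mathrm{handicap}(z)$ for some $\theta$ in the cell. For each of them, store its cell, its level, the action $\pi_z(s)$ and a polynomial approximation of $\theta\mapsto V^{\pi_z}_\theta(s)$.
>
> *Decoder, at state $s$ with task $\theta$.* Among the stored entries of the cell of $\theta$, find the one with the largest approximate value minus handicap, and play its action.

**Theorem 1.** *Fix $d,k\ge1$ with $d+k\ge3$. There is a constant $C=C(d,k)$ such that, for all $\gamma$, $\mathcal A$ and $\varepsilon\in(0,1/2]$, Algorithm 1 is an $\varepsilon$-optimal $(B,0,0)$-scheme for the class of all environments, with*
$$B\le C\,\varepsilon^{-(d-1)/2}\,(H/\varepsilon)^{(k-1)/2}\,\log^C(H/\varepsilon)\,\log(2|\mathcal A|).$$

The bound does not depend on $|\mathcal S|$. When the dynamics are shared ($k=1$), the horizon enters only through logarithms.

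## 4 Limits of Zero-Shot Representations

We now show that neither a different representation nor polynomial search improves these exponents.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $|\mathcal A|=2$ and $H\ge Ck$. Let $r\ge 0$ be an integer such that $\alpha:=2^{r+4}\varepsilon\le c/k$, and put*
$$m=\Big\lceil\Big(\frac c\alpha\Big)^{(d-1)/2}\Big(\frac{cH}{k^2\alpha}\Big)^{(k-1)/2}\Big\rceil,\qquad W=m(T+1).$$
*Assume that $H\ge C(r^2+\log 2W)$.*

*(a) If $r=T=0$, every $\varepsilon$-optimal $(B,G,0)$-scheme for the class of all environments has $B\ge m/3$.*

*(b) If $r\ge6$, let $S_0=\big(2^{r^2}HW(G+1)\big)^{Cr}$. Every $\varepsilon$-optimal $(B,G,T)$-scheme for the environments with at most $S_0$ states satisfies*
$$B+\log S_0\;\ge\;2^{-Cr}\,m\,W^{-10/r}.$$

Part (a) matches Theorem 1 up to logarithms. In part (b), search enters with the exponent $10/r$, which can be made arbitrarily small.

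**Corollary 1 (Optimal size).** *Fix $d,k$ with $d+k\ge3$, and let $|\mathcal A|=2$. Let $\varepsilon\to0$ with*
$$\log^2(1/\varepsilon)\le H\le\varepsilon^{-O(1)},\qquad T\le2^{o(\log^2(1/\varepsilon))},\qquad G\le2^{\sqrt N}.$$
*The least $B$ for which there is an $\varepsilon$-optimal $(B,G,T)$-scheme for all environments is $N^{1+o(1)}$.*

**Corollary 2 (High dimension).** *There are absolute constants $\varepsilon_0,C'>0$ such that the following hold with two actions.*

*(i) For $k=1$, large $d$ and $H=C'd$, no $\varepsilon_0$-optimal scheme has $B,G,T\le2^d$, even for environments with $2^{O(d)}$ states.*

*(ii) For $d=1$, large $k$ and $H=k^2$, no $(\varepsilon_0/k)$-optimal scheme has $B,G,T\le2^k$.*

Part (a) of Theorem 2 is a counting argument. Counting the bits read by the decoder cannot prove part (b). Once $T$ exceeds $m$, the decoder reads more bits than there are answers, and the encoder could spread the answers for one state over the labels of its descendants. The proof has three steps.

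1. We build $m$ tasks, each with its own goal. Decisions act as OR gates and coin flips act as AND gates, so the best first action evaluates an AND–OR formula of $r$ rounds.
2. We let each subformula be shared by many parents. The labels inside a subformula then reveal almost nothing about the formula around it.
3. We show that the labels on a path of gates create very little correlation between two sibling subformulas, on average over the tasks. Without such correlation, a decoder that reads a small fraction of the inputs cannot predict the output.

## 5 Discussion

**Structure beyond linearity.** The lower bounds concern the worst case and do not contradict the empirical success of SFs. They show that linear rewards and linear dynamics cannot explain that success alone. A polynomial guarantee must use further structure or settle for a weaker notion of optimality.

**Search.** Corollary 1 covers every polynomial search budget and some superpolynomial ones. With a budget exponential in $H$, up to logarithmic factors in the exponent, sparse sampling needs no labels. We do not determine the trade-off between these two ranges.

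**Access.** The decoder reads the labels of the states it reaches, in the environment or in simulation. Storage that can be addressed freely is counted in $G$. The lower bounds give the true task to the decoder, so they also hold when the task must be estimated from the $T$ calls.

**Learning.** Theorem 1 concerns size. Its encoder solves $\mathrm{poly}(H/\varepsilon)$ known MDPs for fixed $d$ and $k$, and its constants grow with these dimensions. Learning the same labels from samples is a separate problem.

## Appendix A: Theoretical Results

For Thm. 1, we construct the charts (Lem. 1) and the libraries (Lems. 2, 3), and then analyze the decoder (Lem. 4). For Thm. 2, we construct the hard environments (Lems. 5, 6), reduce to labels that depend only on the states below them (Lem. 7), and bound what a decoder learns from such labels (Lems. 8, 9).

### A.1 The upper bound

Let $n=d+k-2\ge1$ and $Q=[-1,1]^n$. Implicit constants in this subsection depend only on $d$ and $k$.

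**Lemma 1 (Charts).** *There are $O(H^{(k-1)/2})$ maps $x\mapsto(\mathbf w(x),\mathbf p(x))$ from $Q$ to $\mathbb R^d\times\Delta_k$, independent of the environment, with the following properties.*

1. *For every task with $\mathbf w\ne0$, the pair $(\mathbf w/\|\mathbf w\|_\infty,\mathbf p)$ lies in the image of some map.*
2. *For every map, stationary policy $\pi$ and state $s$, the function $f(x)=V^\pi_{\mathbf w(x),\mathbf p(x)}(s)$ satisfies $\|\nabla f\|,\|\nabla^2f\|\le L$ on $Q$, where $L=O(1)$.*
3. *For $\eta\in(0,1/2]$, each such $f$ is within $\eta$ on $Q$ of a polynomial described by $O(\log^{n+1}(1/\eta))$ bits.*

*Proof.* One coordinate of $\mathbf w/\|\mathbf w\|_\infty$ equals $\pm1$. We use the others as parameters in $[-1,1]^{d-1}$. If $p_i$ is a largest coordinate of $\mathbf p$, we write
$$p_l=\frac{u_l^2}{\sum_{l'}u_{l'}^2},\qquad u_i=1,\qquad u_l=\frac{y_l}{\sqrt H}\quad(l\ne i),$$
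with parameters $y\in[0,\sqrt H]^{k-1}$. This gives $2dk$ parameter boxes. Cover them by $O(H^{(k-1)/2})$ cubes of half-side $1/(12\sqrt n)$ centered in the boxes, and rescale each cube to $Q$. The formulas are valid for all real parameters, so property 1 holds.

Now let $x$ be complex with all $|x_l|\le4$. The parameters are then within distance $1/3$ of the center of the cube. Hence $\|\mathbf w\|\le\sqrt d+1$, $\|\operatorname{Im}u\|^2\le1/(9H)$ and $\|\operatorname{Re}u\|\ge1$. It follows that
$$\sum_l|p_l|\le\frac{\|\operatorname{Re}u\|^2+\|\operatorname{Im}u\|^2}{\|\operatorname{Re}u\|^2-\|\operatorname{Im}u\|^2}\le1+\frac1{4H}.$$
Let $P^\pi_{\mathbf p}$ be the transition matrix of $\pi$ and $R$ its vector of expected rewards. The absolute row sums of $\gamma P^\pi_{\mathbf p}$ are at most $1-3/(4H)$, and $\|R\|_\infty\le\frac54\|\mathbf w\|$. The series $(1-\gamma)\sum_t(\gamma P^\pi_{\mathbf p})^tR$ therefore converges uniformly. It extends $f$ to a holomorphic function bounded by $2(\sqrt d+1)$.

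By Cauchy's estimates, each Taylor coefficient of total degree $i$ is $O(4^{-i})$, which gives property 2. For property 3, truncate at degree $O(\log(1/\eta))$ and round each coefficient to $O(\log(1/\eta))$ bits. $\square$

**Lemma 2 (Point sets).** *There is $C_0=O(1)$ such that, for every $J\ge1$, there are multisets $Z_0,\dots,Z_J\subset[0,1]^n$ with $|Z_\ell|=2^\ell$ for which every compact convex $K\subset[0,1]^n$ satisfies*
$$\operatorname{vol}K\ge C_0J2^{-\ell}\ \Rightarrow\ K\cap Z_\ell\ne\emptyset,\qquad\quad |K\cap Z_\ell|\le C_0(2^\ell\operatorname{vol}K+J).$$

*Proof.* We use two classical facts. The first is a consequence of the Vapnik–Chervonenkis relative deviation bounds (Boucheron et al., 2005, Thm. 5.1). For a class of VC dimension $v$ and a probability measure $\mu$, some sample $Z$ of size $M$ satisfies
$$\tfrac12M\mu(E)-O(v\log 2M)\le|Z\cap E|\le2M\mu(E)+O(v\log 2M)$$
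for all $E$ in the class. Apply this to ellipsoids, for which $v=O(n^2)$, with $\mu$ uniform on the cube and $M=2^\ell$.

The second is John's theorem (John, 1948). A convex body contains an ellipsoid whose dilation by $n$ about its center contains the body. The inner ellipsoid has volume at least $n^{-n}\operatorname{vol}K$ and gives the first claim. The outer one has volume at most $n^n\operatorname{vol}K$ and gives the second. If $\operatorname{vol}K=0$, then $K$ lies in ellipsoids of arbitrarily small volume. $\square$

Let $1/h$ be a positive integer and put $e=(L+1)nh^2$. Divide $Q$ into closed cubes of side $h$, which are the *cells*. Choose $J=O(\log(2/h))$ such that $C_0J2^{-J}\le(h/(2\sqrt n))^n$, and place a scaled copy of $Z_0,\dots,Z_J$ in each cell. An *entry* is a pair $(z,\ell)$ with $z$ in the copy of $Z_\ell$. Its handicap is $10e\ell$.

**Lemma 3 (Few active entries).** *Let $(f_z)_{z\in Q}$ be smooth functions on $Q$ with $\|\nabla f_z\|,\|\nabla^2f_z\|\le L$ and $f_z(z)\ge f_{z'}(z)$ for all $z,z'$. Call an entry active if, for some $x$ in its cell, it maximizes $f_z(x)-10e\ell$ among the entries of that cell. Then:*

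1. *for every $x$ in a cell, this maximum is at least $f_x(x)-(10J+1)e$;*
2. *the total number of active entries is $O(h^{-n}J^2)$.*

*Proof.* The points of the cell within distance $h^2/2$ of $x$ include a cube of side $h^2/(2\sqrt n)$. By the choice of $J$, this cube contains an entry $(z,J)$. Then
$$f_z(x)\ge f_z(z)-Lh^2/2\ge f_x(z)-Lh^2/2\ge f_x(x)-e,$$
which proves the first claim.

For the second claim, let $g_z=\nabla f_z(z)$. Put two points of a cell in the same *class* if their vectors $g_z$ lie in the same half-open cube of the grid $h\mathbb Z^n$.

*There are $O(h^{-n})$ classes in total.* Adding the inequalities $f_z(z)\ge f_{z'}(z)$ and $f_{z'}(z')\ge f_z(z')$, and applying Taylor's theorem, gives
$$(g_z-g_{z'})^\top(z-z')\ge-L\|z-z'\|^2.$$
The map $\Phi(z)=g_z+(L+1)z$ therefore satisfies
$$\|z-z'\|\le\|\Phi(z)-\Phi(z')\|,\qquad\|g_z-g_{z'}\|\le(L+2)\|\Phi(z)-\Phi(z')\|.$$
Its image lies in a ball of radius $O(1)$, so it is covered by $O(h^{-n})$ sets of diameter $h$. The preimage of each of these sets meets $O(1)$ classes.

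*Each class has $O(J)$ active entries per level.* Fix a cell and let $t_z(x)=f_z(z)+g_z^\top(x-z)$. For $x,z,z'$ in the cell,
$$|f_z(x)-t_z(x)|\le e,\qquad t_{z'}(z)\le t_z(z)+e.\tag{1}$$
Fix a class and a point $z_0$ in it. For $z$ in the class, the affine function $t_z-t_{z_0}$ varies by at most $nh^2\le e$ over the cell. By (1), it is at most $e$ at $z_0$. Hence
$$t_z\le t_{z_0}+2e\quad\text{on the cell.}\tag{2}$$
By (1) and (2), the class is contained in the compact convex set
$$K=\{y\text{ in the cell}:\ t_{z'}(y)\le t_{z_0}(y)+3e\text{ for all }z'\text{ in the cell}\}.$$
Take any $x$ in the cell, any $y\in K$, and $z'=(x+y)/2$. The affine function $t_{z'}-t_{z_0}$ is at least $-e$ at $z'$ and at most $3e$ at $y$. It is therefore at least $-5e$ at $x=2z'-y$. With (1) and (2), this gives $f_{z'}(x)\ge f_z(x)-9e$ for every $z$ in the class.

Suppose the class has an entry of level $\ell\ge1$ that is a maximizer at $x$. Consecutive handicaps differ by $10e$, so the set $(x+K)/2$ contains no entry of level $\ell-1$. By Lem. 2, the volume of $K$ relative to the cell is $O(J2^{-\ell})$. By Lem. 2 again, $K$ contains $O(J)$ entries of level $\ell$. Level $0$ has only one entry per cell. Summing over levels and classes concludes the proof. $\square$

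**Lemma 4 (Switching with handicaps).** *Fix a task, finitely many deterministic stationary policies $\pi_i$, and constants $c_i\ge0$. Let $U(s)=\max_i\,[V^{\pi_i}(s)-c_i]$. Suppose that $\pi(s)=\pi_{i(s)}(s)$, where $V^{\pi_{i(s)}}(s)-c_{i(s)}\ge U(s)-2\eta$ for all $s$. Then $V^\pi\ge U-2\eta H$.*

*Proof.* Let $\mathcal T^\pi$ be the Bellman operator of $\pi$, and let $i=i(s)$. Since $V^{\pi_i}\le U+c_i$,
$$U(s)-2\eta\le(\mathcal T^\pi V^{\pi_i})(s)-c_i\le(\mathcal T^\pi U)(s)+\gamma c_i-c_i\le(\mathcal T^\pi U)(s).$$
Iterating this inequality gives the claim. $\square$

#### Proof of Theorem 1

If $\mathbf w=0$, every action is optimal. Otherwise the decoder replaces $\mathbf w$ by $\mathbf w/\|\mathbf w\|_\infty$, which multiplies all losses by a factor of at least 1. It then selects a chart and a cell containing the task by a fixed rule.

Choose $h$ with $(10J+1)e\le\varepsilon/2$ and $h^{-2}=O(\varepsilon^{-1}\log(1/\varepsilon))$, and let $\eta=\varepsilon/(4H)$. For each chart and state, the functions $f_z(x)=V^{\pi_z}_{\mathbf w(x),\mathbf p(x)}(s)$ satisfy the hypotheses of Lem. 3, where $\pi_z$ is optimal for $(\mathbf w(z),\mathbf p(z))$.

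The encoder stores the active entries, with polynomials of accuracy $\eta$. An exact maximizer is always among them, so the decoder's choice is within $2\eta$ of the maximum over all entries of the cell. By Lems. 3 and 4, its loss is at most $\varepsilon/2+2\eta H=\varepsilon$.

Each state stores $O(H^{(k-1)/2}h^{-n}J^2)=O(N\log^{n/2+2}(1/\varepsilon))$ entries. Each entry takes $O(\log^{n+1}(H/\varepsilon)+\log|\mathcal A|)$ bits. $\square$

### A.2 The lower bound

All constants in this subsection are absolute. The quantities $\alpha$, $m$ and $W$ are those of Thm. 2.

**Lemma 5 (Goals).** *If $c$ is small enough and $C$ is large enough, there are tasks $\theta_1,\dots,\theta_m$ and a closed set of at most $mH^3+1$ states, on which actions have no effect, containing states $g_0,\dots,g_m$ such that*
$$V_{\theta_j}(g_j)\ge V_{\theta_j}(g_i)+\alpha\qquad\text{for all }j\ge1\text{ and }i\ne j.$$

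*Proof.* *Rewards.* A maximal $\sqrt{8\alpha}$-separated subset of the ball of radius $1/2$ in $\mathbb R^{d-1}$ has at least $(32\alpha)^{-(d-1)/2}$ points. Lift them to unit vectors in $\mathbb R^d$ with first coordinate at least $1/2$. Distinct lifted vectors satisfy $\mathbf w^\top\mathbf w'\le1-4\alpha$.

*Dynamics.* Suppose $k\ge2$. Let $\nu=\lfloor H/4\rfloor$ and $\varsigma=\sqrt{\nu/k}$, which is large because $H\ge Ck$. For $t\in[1/(2k),1/k]$, let $b_t$ be the probability vector of $\mathrm{Binomial}(\nu,t)$. Its standard deviation lies in $[\varsigma/2,\varsigma]$. The standard bound on binomial probabilities gives $\|b_t\|_\infty\le C_1/\varsigma$. By Chebyshev's inequality, mass at least $3/4$ lies on at most $5\varsigma$ integers, so $\|b_t\|^2\ge1/(9\varsigma)$.

Consequently the scaled spherical score
$$\mathrm{sc}_{t'}(x)=\frac{\sqrt\varsigma\;b_{t'}(x)}{3C_1\|b_{t'}\|}$$
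lies in $[0,1]$. For $x\sim b_t$, it satisfies
$$\mathbb E[\mathrm{sc}_t(x)-\mathrm{sc}_{t'}(x)]\ge\frac{1-\cos\angle(b_t,b_{t'})}{9C_1}.\tag{3}$$

To bound the angle, put $\lambda=\ln\frac t{1-t}$ and $A(u)=\ln\sum_x\binom\nu x^2\exp(ux)$. Then
$$\ln\cos\angle(b_t,b_{t'})=A(\lambda+\lambda')-\tfrac12A(2\lambda)-\tfrac12A(2\lambda').$$
The derivative $A''(2\lambda)$ is the variance of the law $b_t^2/\|b_t\|^2$, whose atoms are at most $9C_1^2/\varsigma$. By Chebyshev's inequality, this variance is $\Omega(\varsigma^2)$. The right side of (3) is thus $\Omega(\min\{1,\varsigma^2(\lambda-\lambda')^2\})$.

The range of $\lambda$ has length at least $\ln2$, and $k\alpha\le c$. Hence there is a grid of $\Omega(\varsigma/\sqrt{k\alpha})=\Omega(\sqrt{H/(k^2\alpha)})$ values of $t$ on which (3) is at least $8k\alpha$ whenever $t\ne t'$.

*Assembly.* Take all tasks in which $\mathbf w$ is a lifted vector, $p_1,\dots,p_{k-1}$ lie in the grid, and $p_k=1-\sum_{i<k}p_i$. For small $c$ there are at least $m$ of them, and we keep $m$. The state $g_0$ is absorbing. The goal of a task $(\mathbf w',\mathbf p')$ has two equally likely branches.

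- The first moves to an absorbing state with feature $\mathbf w'$.
- The second picks $i<k$ uniformly and runs a counter for $\nu$ steps. The kernel $\varphi_i$ increments the count and the other kernels do not. With final count $x$, it is absorbed with feature $(\mathrm{sc}_{p_i'}(x),0,\dots,0)$. If $k=1$, this branch moves to $g_0$ instead.

All other features are zero, and each goal uses at most $H^3$ states.

Under the task $(\mathbf w,\mathbf p)$, the count has law $b_{p_i}$, so the task's own goal maximizes the value of both branches. We have $\gamma^{\nu+1}\ge1/2$ and $w_1\ge1/2$. A goal with $\mathbf w'\ne\mathbf w$ loses at least $\frac14\cdot4\alpha$, and a goal with $\mathbf p'\ne\mathbf p$ loses at least $\frac1{8k}\cdot8k\alpha$. Finally, $g_0$ has value $0$, while the task's own goal has value at least $1/4\ge\alpha$. $\square$

**Definition 2 (Formula environments).** We add *nodes* of levels $0,\dots,r+1$ to the states of Lem. 5. On the new states, all features are zero and all $k$ kernels agree. Let $D$ be a power of two.

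- A *block* (level $0$) has a *table* $X\in\{0,1\}^m$. It is a complete binary tree of depth $\lceil\log m\rceil$ whose edges are the two actions. Its $j$-th leaf moves to $g_j$ if $j\le m$ and $X_j=1$, and to $g_0$ otherwise.
- A *gate* (levels $1,\dots,r$) is a complete binary tree with $2D$ leaves. The actions choose the branch in the first $\log D$ steps, and a fair coin chooses it in the last step. Each leaf moves to the root of a node of the level below. A gate thus has $D$ *pairs* of children.
- A *start* (level $r+1$) is a single state. Its two actions lead to two nodes of level $r$.

A block is *true for $j$* if $X_j=1$. A gate is true for $j$ if both children in one of its pairs are.

**Lemma 6 (Control evaluates the formula).** *Suppose that $2+\lceil\log m\rceil+r(\log D+2)\le H/2$. If exactly one child of a start is true for $j$, then on task $\theta_j$ an $\varepsilon$-optimal decoder moves from that start to that child with probability at least $7/8$.*

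*Proof.* All paths from a node of level $\ell$ to $\{g_0,\dots,g_m\}$ have the same length $h_\ell$. Let $v_j=V_{\theta_j}(g_j)$. By induction, the optimal value of the node is $\gamma^{h_\ell}v_j$ if it is true, and at most $\gamma^{h_\ell}(v_j-2^{-\ell}\alpha)$ otherwise. The base case is Lem. 5. In a false gate, every pair leads to a false child with probability at least $1/2$.

By assumption $h_{r+1}\le H/2$, so $\gamma^{h_{r+1}}\ge1/2$. The wrong first action therefore loses at least $2^{-r-1}\alpha=8\varepsilon$. $\square$

For Lems. 7 and 9, let $r\ge6$, and let $D$ be the least power of two with
$$D\ge\max\{2^{r+8},\,W^{2/r}\}.\tag{4}$$
The bounds $D\beta^2-D^2\beta^4/2\le1-(1-\beta^2)^D\le D\beta^2$ and the intermediate value theorem give a number $\beta\in[1/D,2/D]$ with
$$1-(1-\beta^2)^D=\beta,\qquad 0\le D\beta-1\le4/D.\tag{5}$$

We draw a random environment with $n_\ell$ nodes at level $\ell$, with the states numbered in advance. All table entries are independent $\mathrm{Bernoulli}(\beta)$ variables. Every child is chosen independently and uniformly from the level below. The encoder then labels the environment.

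The *record* of a state consists of its number, its label and, for a leaf of a block, its table entry. We pad all records to a common length. The *view* of a node is the tree obtained by unfolding the states below it, down to the leaves of the blocks, with a record at each position.

A law on views is *local* if it is generated as follows. At level $0$, it is any law under which the table has independent $\mathrm{Bernoulli}(\beta)$ entries. At a higher level, the children's views are drawn independently from a local law, and the node's own records are then drawn from some distribution depending on them.

Under a local law, disjoint subtrees have independent views. By (5), each block and each gate is true for $j$ with probability $\beta$.

**Lemma 7 (Sharing makes labels local).** *The numbers $n_\ell$ can be chosen, independently of the encoder, so that $|\mathcal S|\le S_0/8$ and the following holds whenever records have at most $m$ bits. There is a random variable $\Xi$, which determines $\sigma$ and the labels of the states of Lem. 5, and there are local laws $\mathcal Q^\Xi$, such that the view $Y$ of a uniformly random start satisfies*
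$$\mathbb E\;\mathrm{TV}\big(\mathrm{law}(Y\,|\,\Xi),\,\mathcal Q^\Xi\big)\le\beta/10.$$

*Proof.* A view has at most $\Lambda=17m^2(2D)^r$ bits. Put $\xi=1/(40D(2D)^{r+1})$ and $t_0=\lceil2D(r+1)\Lambda/\xi^2\rceil$.

*Step 1: independently sampled nodes have nearly independent views.* A *probe* consists of the views of one uniformly random node from each level $0,\dots,r$. Let $\Xi_t$ consist of $\sigma$, the labels of the states of Lem. 5, and $2Dt$ probes. All sampled nodes are chosen independently.

Let $Y^\ell$ be the view of a fresh uniformly random node of level $\ell$. Each entropy $\mathrm{Ent}(Y^\ell|\Xi_t)$ is nonincreasing in $t$, and their sum over $\ell\le r$ lies in $[0,(r+1)\Lambda]$. For some $t<t_0$, the sum therefore drops by at most $\xi^2/(2D)$ from $t$ to $t+1$. Set $\Xi=\Xi_t$ and $\mu_\ell=\mathrm{law}(Y^\ell|\Xi)$.

For $q\le2D$ fresh views $Y_1,\dots,Y_q$ of a level $\ell\le r$,
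$$\mathbb E\,\mathrm{KL}\big(\mathrm{law}(Y_1,\dots,Y_q|\Xi)\,\big\|\,\mu_\ell^{\otimes q}\big)=\sum_{i\le q}\big[\mathrm{Ent}(Y_i|\Xi)-\mathrm{Ent}(Y_i|\Xi,Y_{<i})\big]\le\xi^2.$$
The expected total variation distance is thus at most $\xi$.

*Step 2: the children of a random node look independently sampled.* The length of $\Xi$ is at most
$$\Gamma=G+m(mH^3+1)+2Dt_0(r+1)\Lambda,$$
which does not depend on the $n_\ell$. Define recursively $n_\ell=\lceil(\Gamma+mS_{<\ell})/\xi^2\rceil$, where $S_{<\ell}$ is the number of states in nodes of lower levels. Each of $\Gamma$, $1/\xi$, $D$ and $m$ is at most $(2^{r^2}HW(G+1))^{O(1)}$, and there are $r+2$ levels. Hence $|\mathcal S|\le S_0/8$ for large $C$.

Fix a level $\ell$. Let $\omega_i$ be the list of children of its $i$-th node, or the table of that node if $\ell=0$. Let $Z$ consist of $\Xi$ and all tables, child lists and labels of the lower levels. The $\omega_i$ are independent of each other and of the lower tables and child lists. Therefore
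$$\sum_iI(\omega_i;Z)\le I(\omega_1,\dots,\omega_{n_\ell};Z)\le\Gamma+mS_{<\ell}\le n_\ell\,\xi^2.$$
For a uniformly random $i$, the pair $(\omega_i,Z)$ is thus within distance $\xi$ of the product of its marginals.

For $\ell=0$, it follows that the law of the table given $\Xi$ is within expected distance $\xi$ of its prior. For $\ell\ge1$, the children's views are functions of $(\omega_i,Z)$. Together with Step 1, their law given $\Xi$ is within expected distance $2\xi$ of a product of copies of $\mu_{\ell-1}$.

*Step 3: the local law.* Define $\mathcal Q_0$ by drawing the table from its prior and the rest of the view from its conditional law under $\mu_0$. Define $\mathcal Q_\ell$ by drawing the children's views independently from $\mathcal Q_{\ell-1}$ and the node's records from their conditional law under $\mu_\ell$. Conditional laws on null events are arbitrary.

The errors $a_\ell=\mathbb E\,\mathrm{TV}(\mu_\ell,\mathcal Q_\ell)$ satisfy $a_0\le\xi$ and $a_\ell\le2\xi+2Da_{\ell-1}$. Hence $a_{r+1}\le4\xi(2D)^{r+1}\le\beta/10$, and we take $\mathcal Q^\Xi=\mathcal Q_{r+1}$. $\square$

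**Lemma 8 (Short hints create little correlation).** *Let $Y_1,Y_2,Y_3$ be independent finite random variables, and let $M\in\{0,1\}^\kappa$ depend on them arbitrarily. A deterministic procedure adaptively asks questions, each about only one of $Y_1,Y_2,Y_3,M$. Let $\Pi$ be its transcript, and let $X^i$ be a function of $Y_i$. Then*
$$\sum_{i=1}^3\mathrm{Ent}(X^i|\Pi)-\mathrm{Ent}(X^1,X^2,X^3|\Pi)\le\kappa.$$

*Proof.* Let $\mathsf P$ be the law of $Y=(Y_1,Y_2,Y_3)$. For a transcript $\tau$ of positive probability, the triples consistent with its answers form a product set $R_\tau$. Fix a value $M_\tau$ of $M$ consistent with $\tau$. If $y\in R_\tau$, the procedure produces $\tau$ on the input $(y,M_\tau)$. Each $y$ therefore lies in at most $2^\kappa$ of these sets, and $\sum_\tau\mathsf P(R_\tau)\le2^\kappa$.

The law of $Y$ given $\Pi=\tau$ has density at most $\mathsf P(R_\tau)/\Pr(\tau)$ with respect to the product measure $\mathsf P(\cdot|R_\tau)$. By Jensen's inequality, the average divergence between these two laws is at most
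$$\sum_\tau\Pr(\tau)\log\frac{\mathsf P(R_\tau)}{\Pr(\tau)}\le\kappa.$$
Passing from $Y_i$ to $X^i$ preserves product measures and does not increase divergence. The quantity in the statement is the average divergence from the law of $(X^1,X^2,X^3)$ given $\Pi$ to the closest product measure, so it is at most $\kappa$. $\square$

**Lemma 9 (Local labels do not help).** *Suppose records have $b\le m/(2^{10}r4^rD^5)$ bits, and draw the view of a start from a local law. A deterministic procedure adaptively reads at most $W$ records and outputs $a_1,\dots,a_m\in\{0,1\}$. Let $j$ be independent and uniform in $\{1,\dots,m\}$, and let $f^0,f^1$ indicate whether the two children of the start are true for $j$. Then*
$$\mathbb E\big[f^{a_j}-f^{1-a_j}\big]<\beta.$$

*Proof.* Let $\Pi$ be the transcript, so that $\mathrm{Ent}(\Pi)\le Wm$. Arrange the tables of the $2(2D)^r$ blocks of the view as the rows of a matrix $X$. Write $X_j$ for its $j$-th column and $X_{<j}$ for the earlier columns, and put $U=(j,\Pi,X_{<j})$.

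For a block or gate $v$ of the view, let $f_v$ indicate that $v$ is true for $j$. Define
$$q_v=\Pr(f_v=1\,|\,U),\qquad\delta_v=\mathbb E\,(1-q_v/\beta)_+=\frac{\mathbb E|q_v-\beta|}{2\beta},$$
where the equality uses $\mathbb Eq_v=\beta$. Let $\delta_\ell$ be the average of $\delta_v$ over the nodes of level $\ell$.

*Blocks.* The entries of $X$ are independent and identically distributed, so the chain rule gives
$$\sum_{\text{blocks }v}I(f_v;U)\le\frac1m\sum_{i=1}^mI(X_i;\Pi,X_{<i})=\frac{I(X;\Pi)}m\le W.$$
By Pinsker's and Jensen's inequalities,
$$\delta_0\le D\sqrt{W/(2D)^r}.\tag{6}$$

*Pairs.* Fix a pair $(y,z)$ of children of a gate. Let $M$ consist of the records of the start and of the gates on the path to this pair. It has at most $\kappa=4Drb$ bits. Let $Y_1,Y_2$ be the views of $y,z$, and let $Y_3$ collect the views of all other subtrees hanging off the path. These three variables are independent, and every record belongs to one of them or to $M$.

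Apply Lem. 8 with $X^i$ the rows of $X$ contained in $Y_i$. Expand each entropy column by column, and use that conditioning reduces entropy. This gives
$$\kappa\ge\sum_{l=1}^m\Big[\sum_{i=1}^3\mathrm{Ent}(X^i_l|\Pi,X_{<l})-\mathrm{Ent}(X_l|\Pi,X_{<l})\Big]\ge\sum_{l=1}^mI(X^1_l;X^2_l|\Pi,X_{<l})\ge m\,I(f_y;f_z|U).$$
Let $q_{yz}=\Pr(f_y=f_z=1|U)$. Pinsker's inequality gives $\mathbb E|q_{yz}-q_yq_z|\le\sqrt{\kappa/m}$. Since $(1-uu')_+\le(1-u)_++(1-u')_+$ for $u,u'\ge0$,
$$\mathbb E\,(1-q_{yz}/\beta^2)_+\le\delta_y+\delta_z+D^2\sqrt{\kappa/m}.\tag{7}$$

*Gates.* For a gate $v$, let $\Sigma$ be the sum of $q_{yz}$ over its $D$ pairs. Then $\Sigma\ge q_v$ and $\mathbb E\Sigma=D\beta^2\ge\beta$. By (5) and convexity,
$$\delta_v\le\mathbb E\Big(1-\frac\Sigma{D\beta^2}\Big)_++\frac{\mathbb E[\Sigma-q_v]}\beta\le\frac1D\sum_{(y,z)}\mathbb E\Big(1-\frac{q_{yz}}{\beta^2}\Big)_++\frac4D.$$
With (7), this gives $\delta_\ell\le2\delta_{\ell-1}+4/D+D^2\sqrt{\kappa/m}$. Therefore
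$$\delta_r\le2^r\delta_0+\frac{2^{r+2}}D+2^rD^2\sqrt{\kappa/m}\le\frac1{16}+\frac1{64}+\frac1{16}<\frac14.$$
For the first term, (4), (6) and $r-3\ge r/2$ give $(2^r\delta_0)^2\le(2^r/D)(W/D^{r-3})\le2^{-8}$. The second term uses (4), and the third uses the bound on $b$.

Finally, $a_j$ is a function of $U$. If $v_0,v_1$ are the children of the start, the expectation in the statement is at most
$$\mathbb E|q_{v_0}-\beta|+\mathbb E|q_{v_1}-\beta|=4\beta\delta_r<\beta.\qquad\square$$

#### Proof of Theorem 2

In both parts, the assumption on $H$ implies the hypothesis of Lem. 6 for large $C$. In part (b), this uses $r\log D\le r(r+9)+2\log W$.

*(a)* Take $n_1=10(G+1)$ starts, each with two blocks of its own. The first block has an independent uniform table, and the second has the complementary table. By Lem. 6, the decoder's first action predicts each of the $n_1m$ independent bits with probability at least $7/8$. It does so from the labels of the starts and $\sigma$. By Fano's inequality, $n_1B+G\ge0.45\,n_1m$, so $B\ge m/3$.

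*(b)* Use the random environment of Lem. 7. Its records have $b=B+\lceil\log|\mathcal S|\rceil+1\le B+\log S_0$ bits. Suppose, for a contradiction, that $b\le m/(2^{10}r4^rD^5)$.

Run the decoder from a uniformly random start on each task $\theta_j$, and let $a_j$ be its first action. Given $\Xi$ and independent coins for the decoder and the simulator, these runs can be carried out on the view. A call from a state of a node is applied at the first position where that state was seen, and it reads at most one new record. Calls within the states of Lem. 5 need only $\Xi$. The $m$ runs therefore read at most $mT+1\le W$ records. On a view that comes from no environment, we end a run with action $0$ if it behaves illegally, so the procedure is defined on all views.

For uniformly random $j$, let
$$\Psi=f^{a_j}-f^{1-a_j}-\tfrac34\mathbf 1\{f^0\ne f^1\}.$$
By Lem. 6, $\mathbb E\Psi\ge0$. The range of $\Psi$ has length 2. By Lem. 7, drawing the view from $\mathcal Q^\Xi$ instead gives $\mathbb E\Psi\ge-\beta/5$.

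Fix $\Xi$ and the coins so that this inequality still holds. Under any local law, $\Pr(f^0\ne f^1)=2\beta(1-\beta)$. Hence
$$\mathbb E\big[f^{a_j}-f^{1-a_j}\big]\ge\tfrac32\beta(1-\beta)-\tfrac15\beta\ge\beta,$$
which contradicts Lem. 9.

Thus $B+\log S_0>m/(2^{10}r4^rD^5)$. The claim follows from $D\le2^{r+9}W^{2/r}$. $\square$

#### Proof of Corollaries 1 and 2

For Cor. 1, the upper bound is Thm. 1. For the lower bound, note that $\log N=\Theta(\log(1/\varepsilon))$, and take
$$r=6+\Big\lceil\sqrt{\log(N(T+1))}\Big\rceil=o(\log(1/\varepsilon)).$$
Then $\alpha\to0$, $m=N^{1-o(1)}$ and $\log W=O(r^2)=o(H)$, so Thm. 2(b) applies. Its right side is $N^{1-o(1)}$, while $\log S_0\le N^{1/2+o(1)}$.

For Cor. 2, take $r=40$ and $\varepsilon_0=2^{-52}c$.

In case (i), $m=16^{d-1}$ and $W\le2^{5d}$. Thus Thm. 2(b) applies for large $C'$, with $\log S_0=O(d)$. It gives $B=\Omega(2^{11d/4})$, which exceeds $2^d$ for large $d$.

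In case (ii), $m=\lceil(256k)^{(k-1)/2}\rceil$, and both $\log W$ and $\log S_0$ are $O(k\log k)$. The theorem applies for large $k$ and gives $B=\Omega(m^{3/4}2^{-k/4})$, which exceeds $2^k$. $\square$

## Appendix B: Related Work

The closest guarantees are the GPI bounds of Barreto et al. (2017) and Nikulski et al. (2026), which take the library as given. Alegre et al. (2022, 2025) construct libraries that solve all linear rewards exactly, with sizes measured against a convex coverage set. Brantley et al. (2021) store at each state the convex set of achievable SFs, and report that representing this set is the main limit on scaling. Theorem 2 shows that no other representation avoids this limit in the worst case. Zheng et al. (2026) prove a rank lower bound for exact forward-backward representations of all rewards. Our bounds allow approximation, arbitrary decoders and search, and they hold for low-dimensional task families.

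Du et al. (2020) prove exponential lower bounds for a single task when the features are supplied to the agent and only satisfy a linearity condition. In our model the representation is chosen freely, so a single task needs only $\lceil\log|\mathcal A|\rceil$ bits per state. The hardness comes from serving many tasks.

The exponent $(d-1)/2$ is the classical one for approximating a single convex body (Dudley, 1974; Bronshtein, 1976). Applying those results at each state and acting greedily calls for accuracy $\varepsilon/H$, which gives $(H/\varepsilon)^{(d-1)/2}$ for shared dynamics. The handicaps remove this horizon factor. Lemma 4 adapts policy switching (Chang et al., 2004), and the map $\Phi$ in Lem. 3 is the parametrization of Minty (1962).

The lower bound also draws on known techniques. Lemma 5 uses the spherical scoring rule (Gneiting and Raftery, 2007). The conditioning step in Lem. 7 follows Raghavendra and Tan (2012) and Brandão and Harrow (2013). The decomposition over tasks in Lem. 9 follows the direct-sum method of Bar-Yossef et al. (2004), which Jayram et al. (2009) and Leonardos and Saks (2010) applied to AND–OR formulas in communication complexity. Nisan et al. (1999) study decision trees that solve many instances with a global help string. Our setting has help at every state, and the decoder may read far more help bits than there are instances.
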